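# How Patient Should a Misspecified Bayesian Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a Bayesian experimenter can lose in the long run when his model is slightly wrong, and how the answer depends on his patience. The agent has finitely many actions, observes his payoffs with Brownian noise, and acts optimally given his prior and his interest rate $r$. If a fixed share of the prior lies within Kullback-Leibler divergence $\kappa$ of the truth, his worst-case expected long-run loss is of exact order $\sqrt r+\kappa/\sqrt r$. The upper bound holds for arbitrary priors with bounded support, and two-point priors attain it. The safest interest rate is therefore of order $\kappa$. An arbitrarily small error can keep every sufficiently patient agent on his worst actions almost all of the time, in a problem where a myopic agent loses nothing.

## 1 Introduction

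An agent who learns from his own payoffs must decide how much to sacrifice for information. When his model is correct, the long-run danger is that he sacrifices too little and settles on a bad action (Rothschild (1974)), and the remedy is patience. Fudenberg, Romanyuk and Strack (2017), henceforth FRS, showed that patience has a second effect when the model is wrong: it can keep beliefs from converging, so that experimentation never ends. Their results determine whether beliefs converge. They leave open how costly the endless experiments can be, and whether the cost is small when the model is nearly right.

This paper answers these questions in their continuous-time model, without restricting the prior to two points. We show that the worst-case expected long-run loss is, up to constant factors,

$$\sqrt r+\frac{\kappa}{\sqrt r},$$

where $r$ is the interest rate and $\kappa$ measures the misspecification. The first term comes from stopping too soon, and the second from never stopping. The sum is smallest at $r=\kappa$, when the planning horizon $1/r$ equals the time $1/\kappa$ that the data need to reveal an error of this size. The loss is then of the same order as the error in payoffs. A horizon that is too long by some factor is as dangerous as one that is too short by the same factor.

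Most work on misspecified learning describes limit beliefs and actions, as in Berk (1966), Nyarko (1991), Esponda and Pouzo (2016), Esponda *et al.* (2021) and Fudenberg *et al.* (2021). Dai *et al.* (2026) find perpetual experimentation under Thompson sampling, where there is no interest rate. Bohren and Hauser (2021) and Frick *et al.* (2023) give conditions under which learning in a fixed environment survives small errors, and the latter paper shows that it can fail when information arrives ever more slowly. Our bound is uniform over environments. It requires neither identification nor convergence of beliefs.

For correctly specified agents, Fudenberg and He (2026) give conditions on the prior under which the regret of optimal policies vanishes with patience, uniformly over the true parameter. With any fixed $\kappa>0$, our worst-case loss instead diverges as $r\to0$. The idea that an inaccurate model calls for a shorter horizon appears in Jiang *et al.* (2015), who study planning in an estimated Markov decision process. Ghosh (2025) gives a welfare bound for misspecified steady states that also worsens with patience. In both papers, errors accumulate through the transitions of a physical state. Here there is no such state, patience matters only through the demand for information, and the upper and lower bounds match. Simchowitz *et al.* (2021) bound the effect of a wrong prior over a finite horizon, and Lattimore *et al.* (2020) design algorithms that tolerate misspecified rewards. We study the Bayesian optimum itself over an infinite horizon.

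The proof borrows three ideas: the information ratio of Russo and Van Roy (2016, 2022), the bound of Kelly (1956) on the growth of a gambler's wealth, and the use of fractional powers of likelihood ratios as supermartingales in Frick *et al.* (2023). The main new steps are a bound on how much an optimal strategy can neglect unlikely states, and a supermartingale that combines likelihood ratios with the agent's own continuation regret.

## 2 The Model

At each time $t\ge0$ the agent picks an action $a_t$ from a finite set $A$ and observes his payoff

$$\mathrm d\pi_t=\tilde\pi(a_t)\,\mathrm dt+\sigma(a_t)\,\mathrm dW_t .$$

Here $W$ is a Brownian motion, and the volatilities $\sigma(a)\in(0,\bar\sigma]$ are known. The agent believes that the drift is $\pi^\theta(a_t)$, where $\theta$ has prior $p_0$ on a compact set $\Theta\subset\mathbb R^A$ of payoff functions. We write $p_t$ for his posterior and $\pi^p=\int\pi^\theta\,\mathrm dp$. He maximizes the subjective expectation of $r\int_0^\infty e^{-rt}\mathrm d\pi_t$, where $r\in(0,\infty)$. FRS study the case $|\Theta|=2$.

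We use the usual weak formulation, which allows randomization. Let $Y_t=\int_0^t\mathrm d\pi_u/\sigma(a_u)$. A *strategy* is a joint law of $(Y,a)$ under which $Y$ is a Brownian motion in the filtration $(\mathcal F_t)$ generated by the pair. Adding the drift $\pi^\theta(a_t)/\sigma(a_t)$ or $\tilde\pi(a_t)/\sigma(a_t)$ by Girsanov's theorem gives the law $\mathbb P^\theta$ in state $\theta$ or the objective law $\tilde{\mathbb P}$. A strategy is *optimal* if, for every $t$, its continuation is almost surely optimal for the belief $p_t$. Appendix A.4 extends the upper bound to nearly optimal strategies, which always exist.

The states that are close to the truth form the set

$$\Theta^*\triangleq\Big\{\theta\in\Theta:\ \frac{(\pi^\theta(a)-\tilde\pi(a))^2}{2\sigma(a)^2}\le\kappa\ \text{ for all }a\in A\Big\}.$$

The fraction is the Kullback-Leibler divergence per unit of time. Fix an integer $d\ge2$ and a number $q_0\in(0,1/2]$. We call an environment *$\kappa$-accurate* if

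$$p_0(\Theta^*)\ge q_0\qquad\text{and}\qquad\min\{|A|,|\Theta|\}\le d .$$

No common bound is placed on the payoffs of these environments. The agent's *long-run loss* is

$$L\triangleq\limsup_{T\to\infty}\frac1T\int_0^T\Big(\max_a\tilde\pi(a)-\tilde\pi(a_t)\Big)\mathrm dt .$$

Let $\mathcal L(r,\kappa)$ be the supremum of $\tilde{\mathbb E}[L]$ over all $\kappa$-accurate environments and all optimal strategies. Rescaling payoffs and volatilities together rescales $L$, so we set $\bar\sigma=1$ except in the statement of Theorem 1.

## 3 Illustrative Example: A Seller Who Never Stops Testing

A seller does not know whether to price above or below a reference price. Let $a$ be his deviation from that price, let $\sigma\equiv1$, and suppose that

$$\pi^1(a)=a-\gamma(a),\qquad\pi^0(a)=-a-\gamma(a),\qquad\tilde\pi(a)=-\gamma(a)-\eta. \tag{3.1}$$

Up to the scale of $a$, this is the seller of FRS with a general cost $\gamma$ in place of their quadratic one.

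Fix $\varepsilon\in(0,1/2]$, and put $\eta=\varepsilon$ and $\delta=\varepsilon^4/20$. The seller can make a small adjustment $a=\pm\delta$ at no cost, or run a market trial $a=\pm\varepsilon^2$ at cost $\gamma=1$. Both subjective payoff functions are within $2\varepsilon$ of the truth. The trials are strictly dominated in both states, and also objectively.

**Claim 1.** *Let the prior give positive probability to both states.*

*i) A myopic seller has zero loss at all times.*

*ii) If $r\le\varepsilon^8/100$, then under every optimal strategy, almost surely,*

$$L\ge\frac{1-e^{-1/(2\varepsilon)}}{1+20\varepsilon^{-2}e^{-1/(4\varepsilon)}} .$$

*This bound tends to 1, the largest possible loss, as $\varepsilon\to0$.*

The patient seller wants to learn the state, and he regards a trial as the cheaper way to do so. He expects to run it only until he is fairly confident. But profits fall short of his expectations whichever price he tests, and he counts the shortfall against the state he currently favors. Because $\varepsilon$ is large relative to $\varepsilon^2$, this pushes his belief firmly back toward $1/2$, where another trial looks worthwhile.

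## 4 The Dynamics of Regret

### 4.1 Likelihood Ratios

Let $Z^\theta_t$ be the density of $\mathbb P^\theta$ with respect to $\tilde{\mathbb P}$ on $\mathcal F_t$. For a Borel set $O\subseteq\Theta$ of positive prior probability, put $Z^O_t=\int_OZ_t^\theta\,\mathrm dp_0$. Then $p_t(O)=Z^O_t/Z^\Theta_t$. Under the objective law, $Z^O$ is a positive martingale with

$$\mathrm dZ^O_t=Z^O_tz^O_t\,\mathrm dW_t,\qquad z^O_t=\frac{\pi^{p_t(\cdot\mid O)}(a_t)-\tilde\pi(a_t)}{\sigma(a_t)} . \tag{4.1}$$

When $O=\Theta^*$ we write $Z^*$ and $z^*$. Note that $(z_t^*)^2\le2\kappa$. Unless we say otherwise, martingales and almost sure statements refer to $\tilde{\mathbb P}$.

**Fact 1.** *i) If $O\supseteq\Theta^*$, then $\limsup_T\frac1T\int_0^T(z^O_t)^2\mathrm dt\le2\kappa$ almost surely.*

*ii) Let $U$ be at least a positive constant times $Z^*$. Suppose that $U_t\exp(\int_0^t\zeta_u\mathrm du)$, stopped at a time $\tau$, is a supermartingale. Then $\limsup_T\frac1T\int_0^T\zeta_t\,\mathrm dt\le\kappa$ almost surely on $\{\tau=\infty\}$.*

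*Proof.* Since $z^O$ is bounded, $\log Z^O_T=-\frac12\int_0^T(z^O_t)^2\mathrm dt+o(T)$. In particular $\log Z^*_T\ge-\kappa T-o(T)$. Part i) follows from $Z^O\ge Z^*$. Part ii) follows because the paths of a nonnegative supermartingale are almost surely bounded. □

### 4.2 Subjective Regret

Let $V_\theta=\max_a\pi^\theta(a)$ and $\ell_\theta(a)=V_\theta-\pi^\theta(a)$. The *regret* of a strategy $s$ in state $\theta$, and the least regret at belief $p$, are

$$c_\theta(s)\triangleq\mathbb E^\theta\Big[r\int_0^\infty e^{-rt}\ell_\theta(a_t)\,\mathrm dt\Big],\qquad c(p)\triangleq\inf_s\int c_\theta(s)\,\mathrm dp .$$

The agent's value function is $v(p)=\int V_\theta\,\mathrm dp-c(p)$. Put

$$k\triangleq2\sqrt{d\log d}>2,\qquad K\triangleq k\sqrt r .$$

The first lemma is a continuous-time version of the bounds of Russo and Van Roy (2016, 2022).

**Lemma 1.** *For every $r>0$ there is a strategy whose regret is at most $k\sqrt r$ in every state.*

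By Lemma 1, an optimal strategy has conditional regret at most $K/q$ on a set of states of probability $q$. That estimate is too weak for our bound on the expected loss. The next lemma improves it to $13Kq^{-2/3}$.

**Lemma 2.** *Suppose that $\int c_\theta(s)\,\mathrm dp\le c(p)+\xi$, where $0\le\xi\le K$. Then for every Borel set $O\subseteq\Theta$,*

$$\int_Oc_\theta(s)\,\mathrm dp\le13K\,p(O)^{1/3}+\xi .$$

Both proofs are in the appendix. The idea of the second is that the agent can insure any strategy cheaply. He first estimates the best attainable payoff, and then abandons the strategy if its results fall far below the estimate.

### 4.3 Spending on Experimentation

Let $\ell^O_t$ be the mean of $\ell_\theta(a_t)$ under $p_t(\cdot\mid O)$, and take a right-continuous version of

$$N^O_t\triangleq\tilde{\mathbb E}\Big[r\int_t^\infty e^{-r(u-t)}Z^O_u\ell^O_u\,\mathrm du\ \Big|\ \mathcal F_t\Big].$$

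By Bayes' rule, $N^O_t/Z^O_t$ is the agent's subjective continuation regret conditional on $O$. The definition also gives its objective dynamics:

$$\mathrm dN^O_t=r\big(N^O_t-Z^O_t\ell^O_t\big)\mathrm dt+\mathrm d(\text{martingale}). \tag{4.2}$$

We measure spending on experimentation by $e_t\triangleq v(p_t)-\pi^{p_t}(a_t)$. Since $v(p)\ge\max_a\pi^p(a)$, this is at least the expected flow payoff that the agent knowingly gives up.

**Proposition 1.** *Let $\bar c=\sup_pc(p)$. Under an optimal strategy, almost surely,*

$$\limsup_{T\to\infty}\frac1T\int_0^Te_t\,\mathrm dt\le\frac{\bar c\,\kappa}{r}\le\frac{k\kappa}{\sqrt r}.$$

*Proof.* Optimality gives $N^\Theta_t=Z^\Theta_tc(p_t)$, and $\ell^\Theta_t=c(p_t)+e_t$. By (4.2), $N^\Theta$ has drift $-rZ^\Theta e\le0$. For $\varepsilon>0$, the process $U=N^\Theta+\varepsilon Z^\Theta$ satisfies $\varepsilon Z^*\le U\le(\bar c+\varepsilon)Z^\Theta$. So Fact 1 ii) applies with $\zeta=re/(\bar c+\varepsilon)$. Let $\varepsilon\to0$ and use Lemma 1. □

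The agent believes that his spending reduces his remaining regret at rate $re_t$. If it does not, an outsider who bets at the agent's odds that regret will stay high grows rich at rate at least $re_t/\bar c$. As in Kelly (1956), no bet at those odds can grow faster than the divergence $\kappa$.

## 5 Long-Run Losses: The Exact Order

**Theorem 1.** *There are absolute constants $C_0,C_1>0$ such that for all $r>0$ and $\kappa\ge0$,*

$$C_0\,\bar\sigma\Big(\sqrt r+\frac\kappa{\sqrt r}\Big)\ \le\ \mathcal L(r,\kappa)\ \le\ C_1\,\frac{d^{3/2}\sqrt{\log d}}{q_0^{5/6}}\ \bar\sigma\Big(\sqrt r+\frac\kappa{\sqrt r}\Big).$$

*The lower bound already holds for environments with two equally likely states and constant volatility.*

The lower bound comes from the examples in Section 6. The upper bound is proved in the appendix.

Proposition 1 explains the second term, but it does not imply the theorem. It controls only the payoff that the agent knows he is giving up. He could also come to believe that no good action exists. Nor can we count on the posterior to keep weight on $\Theta^*$, since other states may fit the actions he plays slightly better.

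We therefore divide the states into optimistic and pessimistic ones, according to whether $V_\theta$ is above or below a cutoff. For a suitable cutoff, one of three things holds at every instant:

- the pessimistic states predict badly;
- the optimistic states predict badly;
- the action has high regret in the optimistic states.

We construct one process that drifts down in all three cases, and that is large whenever the agent is very pessimistic. Pessimism is thus unlikely. As long as it is avoided, the argument of Proposition 1 bounds the loss.

**Corollary 1.** *Fix $d$, $q_0$ and $\bar\sigma$, and let $\kappa>0$.*

*i) The smallest worst-case loss over all interest rates is of order $\sqrt\kappa$. This order is attained if and only if $r$ is of order $\kappa$.*

*ii) As $\kappa\to0$, we have $\mathcal L(r(\kappa),\kappa)\to0$ if and only if $r(\kappa)\to0$ and $r(\kappa)/\kappa^2\to\infty$.*

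*Proof.* For i), write $\sqrt r+\kappa/\sqrt r=\sqrt\kappa\,(\sqrt{r/\kappa}+\sqrt{\kappa/r})$. For ii), both terms in Theorem 1 must vanish. □

## 6 Examples

### 6.1 A Bandit Who Stops Too Soon

Let $\sigma\equiv1$. A safe arm pays 0. A risky arm pays $\sqrt r/4$ in state 1 and $-3\sqrt r/4$ in state 0. The states are equally likely and state 1 is true, so the environment is $\kappa$-accurate for every $\kappa$.

This is the standard Brownian bandit (see Bolton and Harris (1999)). Write $p$ for the probability of state 1. The function

$$v(p)=\sqrt r\ \frac{\max\{5p-3,0\}^2}{16p}$$

is bounded, continuously differentiable and piecewise smooth. Away from $p=3/5$ it solves the Bellman equation

$$v=\max\Big\{0,\ \sqrt r\,\big(p-\tfrac34\big)+\tfrac12p^2(1-p)^2v''\Big\}.$$

By Itô's formula it is the value function. At $p=1/2$ it is therefore optimal to play the safe arm forever, and

$$L=\sqrt r/4. \tag{6.1}$$

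### 6.2 A Seller with a Ladder of Trials

The example of Section 3 does not attain the rate $\kappa/\sqrt r$. Trials that are expensive enough to do so are also informative enough to let the belief escape, after which it returns only slowly. We prevent this by adding weaker trials that the seller uses as he becomes more confident.

Fix $\delta>0$, $\alpha>0$, an integer $m\ge0$ and a number $\Lambda\ge20\cdot8^m$. Put $u_j=4^j$ for $0\le j\le m$, and $u_{m+1}=\Lambda$. For $0\le j\le m+1$ define

$$a_j=\frac{\Lambda\delta}{u_j},\qquad s_j=\frac12-2^{-j-1}.$$

The actions are $\pm a_0,\dots,\pm a_{m+1}$, and $\sigma\equiv1$. Payoffs are given by (3.1), with $\eta=\alpha a_0$ and $\gamma(\pm a_j)=\gamma_j$. The smallest actions $\pm a_{m+1}=\pm\delta$ are free, so $\gamma_{m+1}=0$. For $j\le m$,

$$\gamma_j=\frac{a_j^2}{a_0}\Big(\frac\Lambda{20}+\varphi_j\Big),\qquad\varphi_j=\sum_{i=1}^js_i(u_i-u_{i-1}).$$

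Since $u_j\le\Lambda/20$ and $0\le\varphi_j\le u_j/2$, we have

$$a_j\le\gamma_j\le\gamma_0=\frac{a_0^2}{20\delta}\qquad(j\le m). \tag{6.2}$$

So $\pm a_0$ are objectively the worst actions, with loss $\gamma_0$. By the first inequality, a myopic seller always chooses $\pm\delta$ and loses nothing.

**Lemma 3.** *Let $r\le4\delta^2$, and let both states have positive prior probability. An optimal strategy exists. Under every optimal strategy, the long-run fraction of time spent on $\pm a_0$ is almost surely at least*

$$\frac{1-e^{-\alpha/2}}{1+\sum_{j=1}^{m+1}u_j\exp(-\alpha2^{j-3})}. \tag{6.3}$$

The proof is in the appendix.

*Proof of Claim 1.* Take $m=0$, $\delta=\varepsilon^4/20$, $\Lambda=20/\varepsilon^2$ and $\alpha=1/\varepsilon$. Then $a_0=\varepsilon^2$, $\gamma_0=1$, $\eta=\varepsilon$ and $4\delta^2=\varepsilon^8/100$. Apply (6.2) and Lemma 3. □

**Proposition 2.** *Let $0<\bar r\le\kappa/54450$. There is a two-state environment with $\Theta^*=\Theta$ in which a myopic agent loses nothing, while every agent with $r\le\bar r$ almost surely spends more than nine tenths of his time on the worst actions and has*

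$$L\ge\frac{\kappa}{6050\sqrt{\bar r}} .$$

*Proof.* Take $\alpha=32$ and $\delta=\sqrt{\bar r}/2$, and choose $\Lambda$ so that $a_0=\sqrt{2\kappa}/33$. The hypothesis gives $\Lambda\ge20$. Let $m$ be the largest integer with $20\cdot8^m\le\Lambda$. Both states are within $\eta+a_0=\sqrt{2\kappa}$ of the truth, so $\Theta^*=\Theta$. The sum in (6.3) is at most

$$\sum_{j\ge1}4^je^{-2^{j+2}}+160\cdot8^me^{-2^{m+3}}<0.06,$$

so (6.3) exceeds $0.9$. Finally, $\gamma_0=\kappa/(5445\sqrt{\bar r})$. □

## 7 Conclusion

Patience protects a Bayesian agent against incomplete learning, but it also makes him willing to pay heavily for faint signals, and these are the signals that a small error can overwhelm. Theorem 1 gives the exact order of this trade-off in the interest rate and the misspecification. It is a worst-case statement, and in a given environment more patience may well be harmless. We have not optimized the numerical constants, and we do not know the sharp dependence on $d$ and $q_0$.

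## Appendix

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a finite set $\Theta'\subseteq\Theta$ and a best action $a^\theta$ for each of its states. At most $d$ distinct actions occur. For a belief $p$ on $\Theta'$, let $\mu_j=p(a^\theta=j)$, and let $\pi^{(j)}$ be the mean of $\pi^\theta$ given $a^\theta=j$. Define

$$\ell^p=\int\ell_\theta\,\mathrm dp,\qquad D_p(a)=\sum_j\mu_j\big(\pi^{(j)}(a)-\pi^p(a)\big)^2,\qquad x_j=\mu_j\big(\pi^{(j)}(j)-\pi^p(j)\big).$$

Then $\sum_j\mu_j\ell^p(j)=\sum_jx_j$ and $\sum_j\mu_jD_p(j)\ge\sum_jx_j^2$. So for every $\lambda>0$,

$$\min_a\big\{\ell^p(a)-\lambda D_p(a)\big\}\le\sum_j(x_j-\lambda x_j^2)\le\frac d{4\lambda}. \tag{A.1}$$

Under the subjective law, $\mu_j$ is a martingale with volatility $\mu_j(\pi^{(j)}(a_t)-\pi^{p_t}(a_t))/\sigma(a_t)$. By Itô's formula, the entropy of $\mu$ has drift $-D_{p_t}(a_t)/(2\sigma(a_t)^2)$. The entropy lies in $[0,\log d]$, so every strategy satisfies

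$$\mathbb E\int_0^\infty D_{p_t}(a_t)\,\mathrm dt\le2\log d .$$

At each multiple of $\Delta>0$, choose a minimizer in (A.1) and keep it until the next multiple. The minimand is uniformly continuous in $p$, and within a period the belief moves by $O(\sqrt\Delta)$ in mean. The subjective regret is therefore at most $d/(4\lambda)+2\lambda r\log d+o(1)$ as $\Delta\to0$. Optimizing over $\lambda$ gives $c(p)\le\sqrt{2rd\log d}$ for every $p$ on $\Theta'$.

Strategies can be mixed, so the vectors $(c_\theta(s))_{\theta\in\Theta'}$ form a convex set. This set contains a vector whose coordinates are all below $\frac32\sqrt{rd\log d}$. Otherwise a separating hyperplane would give a belief that violates the bound just proved.

Finally, $c_\theta(s)$ is continuous in $\theta$ uniformly over $s$. Indeed, on $[0,T]$ the relative entropy between $\mathbb P^\theta$ and $\mathbb P^{\theta'}$ is at most $T\max_a(\pi^\theta(a)-\pi^{\theta'}(a))^2/(2\sigma(a)^2)$. Pinsker's inequality controls the regret before $T$, and discounting controls the rest. Taking $\Theta'$ to be a sufficiently fine net of $\Theta$ completes the proof. □

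*Proof of Lemma 2.* Let $q=p(O)$, which we may assume is positive, and let $T_0=q^{2/3}/r$. We compare $s$ with a strategy $s'$ that has three phases.

*Phase 1.* On $[0,T_0]$, use the strategy that Lemma 1 provides for the interest rate $1/T_0$. In every state,

$$\mathbb E^\theta\Big[\frac1{T_0}\int_0^{T_0}\ell_\theta(a_t)\,\mathrm dt\Big]\le\frac{ek}{\sqrt{T_0}}=eKq^{-1/3}.$$

So this phase contributes at most $eKq^{1/3}$ to $c_\theta(s')$. Let $\hat V=T_0^{-1}\int_0^{T_0}\mathrm d\pi_t$. The noise in $\hat V$ has standard deviation at most $T_0^{-1/2}\le Kq^{-1/3}$. Hence

$$\mathbb E^\theta|\hat V-V_\theta|\le4Kq^{-1/3}. \tag{A.2}$$

*Phase 2.* Reset the clock and run $s$ from its beginning, using only the new observations. Stop at the first time $\tau$ at which

$$X_t\triangleq r\int_0^te^{-ru}\big(\hat V\,\mathrm du-\mathrm d\pi_u\big)$$

reaches $2Kq^{-2/3}$.

*Phase 3.* From $\tau$ on, use the strategy of Lemma 1 for the interest rate $r$.

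To evaluate the last two phases, imagine that $s$ is run forever. In state $\theta$,

$$X_t=(1-e^{-rt})(\hat V-V_\theta)+J_t-M_t,$$

where

$$J_t=r\int_0^te^{-ru}\ell_\theta(a_u)\,\mathrm du,\qquad M_t=r\int_0^te^{-ru}\sigma(a_u)\,\mathrm dW^\theta_u,$$

and $W^\theta$ is a $\mathbb P^\theta$-Brownian motion. We have $\mathbb E^\theta J_\infty=c_\theta(s)$. Doob's inequality gives $\mathbb E^\theta\sup_t|M_t|\le\sqrt{2r}\le K$.

Phase 2 contributes at most $\mathbb E^\theta J_\tau$, which is at most $c_\theta(s)$. By optional stopping and (A.2), it is also at most

$$2Kq^{-2/3}+4Kq^{-1/3}\le6Kq^{-2/3}.$$

We use the first bound outside $O$ and the second on $O$.

Phase 3 contributes at most $K\,\mathbb P^\theta[\tau<\infty]$. By Lemma 1, $\int c_\theta(s)\,\mathrm dp\le2K$. Markov's inequality for $\sup_tX_t$ then gives

$$\int\mathbb P^\theta[\tau<\infty]\,\mathrm dp\le\frac{4Kq^{-1/3}+2K+K}{2Kq^{-2/3}}\le\frac72q^{1/3}.$$

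Adding the three phases,

$$\int c_\theta(s)\,\mathrm dp-\xi\ \le\int c_\theta(s')\,\mathrm dp\ \le\int_{\Theta\setminus O}c_\theta(s)\,\mathrm dp+\Big(e+6+\frac72\Big)Kq^{1/3}.$$

The constant is less than 13. □

### A.2 Proof of Theorem 1

*Lower bound.* If $\kappa<54450\,r$, then $\sqrt r+\kappa/\sqrt r<54451\sqrt r$, and (6.1) gives the bound. Otherwise $\sqrt r+\kappa/\sqrt r\le2\kappa/\sqrt r$, and Proposition 2 with $\bar r=r$ gives the bound.

*Upper bound.* Fix a $\kappa$-accurate environment, an optimal strategy and a number $q\in(0,q_0)$. Put

$$\rho=\sqrt r+\frac\kappa{\sqrt r},\qquad K_q=14Kq^{-2/3},\qquad H=800K_q\Big(1+\frac\kappa r\Big)=11200\,k\rho\,q^{-2/3}.$$

Since $\rho^2\ge r+2\kappa$, we have

$$\min\Big\{\frac{rH}{4K_q},\ \frac{H^2}{320}\Big\}\ge\frac r2+200\kappa,\qquad H\ge K_q\Big(1+\frac{2\kappa}r\Big)+\sqrt{2\kappa}. \tag{A.3}$$

*Step 1: Optimistic and pessimistic states.* Let $\tilde V=\max_a\tilde\pi(a)$. The $d+1$ intervals $[\tilde V-(2j+2)H,\ \tilde V-2jH)$, for $j=0,\dots,d$, are disjoint. Because $\min\{|A|,|\Theta|\}\le d$, one of them either contains no true payoff $\tilde\pi(a)$ or contains no value $V_\theta$. Let $\underline V$ be its midpoint, so that

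$$H\le\tilde V-\underline V\le(2d+1)H .$$

Let $O=\{\theta:V_\theta\ge\underline V\}$. Every $\theta\in\Theta^*$ has $V_\theta\ge\tilde V-\sqrt{2\kappa}$, so $O\supseteq\Theta^*$. Define

$$\tau=\inf\{t:p_t(O)\le q\}.$$

Write $G,g,N,\ell$ for $Z^O,z^O,N^O,\ell^O$, and write $B,b$ for $Z^{\Theta\setminus O},z^{\Theta\setminus O}$. If $p_0(O)=1$, then $\tau=\infty$, and the statements involving $B$ or $b$ are not needed.

Let $w_t=\underline V-\tilde\pi(a_t)$. The expected payoff of $a_t$ is at least $\underline V-\ell_t$ conditional on $O$, and at most $\underline V$ conditional on $\Theta\setminus O$. By (4.1) and $\sigma\le1$,

$$w_t\le\ell_t+|g_t|,\qquad-w_t\le|b_t|. \tag{A.4}$$

If the chosen interval contains no true payoff, then $|w_t|\ge H$. If it contains no value $V_\theta$, then $V_\theta\ge\underline V+H$ on $O$, and the first inequality improves to $w_t+H\le\ell_t+|g_t|$. In both cases,

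$$\ell_t+|g_t|+|b_t|\ge H\qquad\text{for all }t. \tag{A.5}$$

*Step 2: The loss on $\{\tau=\infty\}$.* Apply Lemma 2 to the continuation strategy at time $t$. It gives $N_t/G_t\le13Kp_t(O)^{-2/3}$ almost surely. By right-continuity this holds for all $t$ at once. Thus $N_t\le K_qG_t$ for $t<\tau$.

Let $U=N+K_qG$. Then $U\ge K_qG\ge K_qZ^*$ at all times. Before $\tau$ we also have $N\le U/2$ and $G\ge U/(2K_q)$. By (4.2), the drift of $U$ before $\tau$ is

$$r(N-G\ell)\le-\Big(\frac{r\ell}{2K_q}-\frac r2\Big)U .$$

Therefore

$$\hat U_t\triangleq U_t\exp\int_0^t\Big(\frac{r\ell_u}{2K_q}-\frac r2\Big)\mathrm du,$$

stopped at $\tau$, is a nonnegative local supermartingale, and hence a supermartingale.

On $\{\tau=\infty\}$, Fact 1 ii) bounds the upper time average of $\ell$ by $K_q(1+2\kappa/r)$. Fact 1 i) bounds that of $|g|$ by $\sqrt{2\kappa}$. By (A.3) and (A.4), the upper time average of $w$ is then at most $H$. Hence

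$$L\le(2d+2)H\le3dH\qquad\text{almost surely on }\{\tau=\infty\}. \tag{A.6}$$

*Step 3: The probability that $\tau<\infty$.* Let $\Psi=B^{4/5}G^{1/10}/Z^*$. By Itô's formula, its drift is $\Psi$ times

$$\frac12\Big(\frac45b+\frac1{10}g-z^*\Big)^2-\frac12\Big(\frac45b^2+\frac1{10}g^2-(z^*)^2\Big).$$

The Cauchy–Schwarz inequality with weights $\frac45,\frac1{10},\frac1{20}$ gives

$$\Big(\frac45b+\frac1{10}g-z^*\Big)^2\le\frac{19}{20}\Big(\frac45b^2+\frac1{10}g^2+20(z^*)^2\Big).$$

Since $(z^*)^2\le2\kappa$, the drift is at most $\Psi\,\big(20\kappa-(b^2+g^2)/400\big)$. So

$$\hat\Psi_t\triangleq\Psi_t\exp\int_0^t\Big(\frac{b_u^2+g_u^2}{400}-20\kappa\Big)\mathrm du$$

is a supermartingale. By the conditional Hölder inequality, so is $\hat U^{1/11}\hat\Psi^{10/11}$ stopped at $\tau$. This product equals $\Phi_t\exp(\frac1{11}\int_0^t\Gamma_u\mathrm du)$, where

$$\Phi=\Big(\frac{U\,G\,B^8}{(Z^*)^{10}}\Big)^{1/11},\qquad\Gamma=\frac{r\ell}{2K_q}+\frac{b^2+g^2}{40}-\frac r2-200\kappa .$$

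By (A.5), either $\ell\ge H/2$ or $b^2+g^2\ge H^2/8$. In both cases (A.3) gives $\Gamma\ge0$. Thus $\tilde{\mathbb E}[\Phi_{t\wedge\tau}]\le\tilde{\mathbb E}[\Phi_0]$ for every $t$.

At time zero, $\Phi_0^{11}\le2K_qq_0^{-10}$. At a finite time $\tau$ we have $B/G=(1-q)/q\ge1/(2q)$. Together with $U\ge K_qG$ and $Z^*\le G$, this gives $\Phi_\tau^{11}\ge K_q(2q)^{-8}$. Therefore

$$\tilde{\mathbb P}[\tau<\infty]\le2\,q_0^{-10/11}q^{8/11}. \tag{A.7}$$

*Step 4: The expected loss.* Write $3dH=Dq^{-2/3}$, where $D=33600\,dk\rho$, and put $x_0=2Dq_0^{-5/6}$. For $x\ge x_0$, the number $q=(D/x)^{3/2}$ is less than $q_0$. So (A.6) and (A.7) give

$$\tilde{\mathbb P}[L>x]\le(x_0/x)^{12/11}.$$

Integrating over $x$ yields $\tilde{\mathbb E}[L]\le12x_0$. Since $k=2\sqrt{d\log d}$, this is the stated bound. □

### A.3 Proof of Lemma 3

Write $p$ for the probability of state 1, and put $x=|2p-1|$ and $R=\log\frac p{1-p}$.

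*Step 1: The Bellman equation.* All actions are informative. By Theorem 1 of FRS, which builds on Strulovici and Szydlowski (2015), there is a bounded function $v$, twice continuously differentiable on $(0,1)$, that solves

$$v=\max_{0\le j\le m+1}\big\{xa_j-\gamma_j+a_j^2y\big\},\qquad y=\frac2r\,p^2(1-p)^2v''. \tag{A.8}$$

Here we have already chosen the better sign of the action, which is the sign of $R$. By Itô's formula, $v$ is the value function for our class of strategies, and a strategy is optimal exactly when it uses a maximizing action at almost every time.

The maximizers in (A.8) are the minimizers of

$$F_j\triangleq\frac{a_0(v+\gamma_j-xa_j)}{a_j^2},$$

and the minimum is $a_0y$.

By (6.2), $V_0=V_1=\delta$, so $v\le\delta$. For a lower bound, restrict the seller to $\pm\delta$. The value of this problem is symmetric about $1/2$, and for $p\ge1/2$ it equals

$$x\delta+\frac{2\delta}{2\beta-1}\,p\Big(\frac{1-p}p\Big)^\beta,\qquad\text{where }\beta>1\text{ solves }\beta(\beta-1)=\frac r{2\delta^2}.$$

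Indeed, this function is bounded, solves the restricted Bellman equation, and has zero slope at $1/2$. Since $r\le4\delta^2$, we have $\beta\le2$. Hence

$$x\delta<v\le\delta\ \text{ for }x<1,\qquad v-x\delta\ge\frac\delta{18}\ \text{ for }x\le\frac12. \tag{A.9}$$

By (6.2) and (A.9), every $F_j$ is positive, so $v$ is strictly convex. On either side of $1/2$, a tie between two indices equates $v$ with an affine function of $p$, which can happen at no more than two points. The optimal action is therefore unique outside a finite set of beliefs.

*Step 2: The order of the trials.* For $j\le m$,

$$F_j=\frac{vu_j^2}{a_0}+\frac\Lambda{20}+\varphi_j-xu_j,$$

while $F_{m+1}=\Lambda(v-x\delta)/\delta$. If $x\le1/2$, then (A.9) and $\Lambda\ge20$ give

$$F_0\le\frac1\Lambda+\frac\Lambda{20}<\frac\Lambda{18}\le F_{m+1}.$$

So the free actions are not used there. For $1\le j\le m$,

$$\frac{F_j-F_{j-1}}{u_j-u_{j-1}}=\frac{(u_j+u_{j-1})v}{a_0}+s_j-x .$$

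The right side increases with $j$. Its first term lies between 0 and $2\cdot4^m/\Lambda\le2^{-j-3}$. It follows that:

(a) an index $j\ge1$ is used only where $x\ge s_j$;

(b) each index $j\le m$ is used throughout $s_j+2^{-j-3}<x<s_{j+1}$, an interval of length $2^{-j-3}$.

*Step 3: Long-run frequencies.* Let $u(R)=u_j$ when index $j$ is optimal, and let $a(R)=\operatorname{sgn}(R)\,a_0/u(R)$, with ties broken arbitrarily. Under the objective law, Bayes' rule gives (FRS, Lemma 1)

$$\mathrm dR_t=2a_t(-\eta\,\mathrm dt+\mathrm dW_t).$$

The volatility is bounded away from zero in absolute value, so $R$ spends zero time at the finitely many ties. Thus every optimal strategy has $a_t=a(R_t)$ at almost every time. The resulting equation has bounded, piecewise constant coefficients. It has a weak solution that is unique in law (Karatzas and Shreve (1991), Section 5.5). In particular, an optimal strategy exists.

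The drift points toward zero, so the diffusion is recurrent. Its speed density is symmetric and integrable, and for $R>0$ it is proportional to

$$\alpha\,u(R)^2e^{-Q(R)},\qquad Q(R)=\alpha\int_0^Ru(R')\,\mathrm dR' .$$

By the ergodic theorem for one-dimensional diffusions (Itô and McKean (1965), Section 6.8), occupation frequencies converge almost surely to the normalized speed measure.

On $R>0$, the mass of the set where index $j$ is used equals $u_j\int e^{-Q}\mathrm dQ$, with the integral taken over that set. We bound these masses using $\mathrm dR/\mathrm dx\ge2$.

By (a), index 0 is used whenever $x<1/4$, and hence for $0<R<1/2$. Its mass therefore lies between $1-e^{-\alpha/2}$ and 1.

For $1\le j\le m+1$, (a) shows that index $j$ is used only beyond the interval that (b) assigns to index $j-1$. Wherever it is used,

$$Q\ge\alpha\cdot4^{j-1}\cdot2\cdot2^{-j-2}=\alpha2^{j-3}.$$

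Its mass is therefore at most $u_j\exp(-\alpha2^{j-3})$. Normalizing gives (6.3). □

### A.4 Nearly Optimal Strategies

Call a strategy *$\xi$-optimal* if, for every $t$, its subjective continuation regret is almost surely at most $c(p_t)+\xi$. Fix an environment and $r$. The upper bound of Theorem 1 holds, with the same constant, for all $\xi$-optimal strategies once $\xi>0$ is small enough.

To see this, choose $q_1\in(0,q_0)$ so small that $3dH$ exceeds the range of $\tilde\pi$ whenever $q\le q_1$. For those $q$, the event $\{L>3dH\}$ is empty. For $q>q_1$, Appendix A.2 uses optimality only to obtain $N\le K_qG$ before $\tau$. Lemma 2 still gives this when $\xi\le Kq_1^{1/3}$.

Such strategies exist for every $\xi>0$. Allow the agent to change actions only at multiples of $\Delta=2^{-i}$. This is a discounted discrete-time problem with finitely many actions, so it has a stationary optimal policy. Let $c^\Delta(p)$ be its regret.

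The functions $c^\Delta$ and $c$ are concave. They are weakly continuous by the last paragraph of the proof of Lemma 1. Any action process is a limit in measure of adapted step processes, and the corresponding likelihood ratios converge in mean. Hence $c^\Delta\downarrow c$, and the convergence is uniform by Dini's theorem. At any time $t$, concavity bounds the continuation regret of the discrete-time policy by $c^\Delta(p_t)+r\Delta\max_{\theta,a}\ell_\theta(a)$. The policy is therefore $\xi$-optimal when $\Delta$ is small. □
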